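\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{drift}{Drift Condition}
\newtheorem{minorisation}{Minorisation Condition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\F}{\mathcal F}
\newcommand{\G}{\mathcal G}
\newcommand{\HH}{\mathcal H}
\newcommand{\1}{\mathbf 1}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\Cov}{Cov}

\title{Stationary Gaussian Approximation with Minimax Rates\\ for High-Dimensional MCMC}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

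\begin{abstract}
\noindent
Output analysis for Markov chain Monte Carlo (MCMC) rests on approximating the partial sums of a Markov chain by a Brownian motion. Pengel, Yang and Zhou bounded the error of this approximation under drift and minorisation conditions, with explicit dependence on the number $d$ of features. We determine the worst-case order of the error under both geometric and polynomial drift. Our upper and lower bounds agree up to a constant, jointly in the simulation time, the dimension $d$ and the number of steps in the minorisation. The upper bound is attained by a stationary coupling, so one Brownian motion achieves it on all time windows at once. When the asymptotic covariance matrix is bounded below, the dimension factor of the leading term falls to $\sqrt d$, compared with more than $d^{25/4}$ in the earlier strong approximation. We deduce shorter simulation times, and batch sizes that need not grow with the length of the run.
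\end{abstract}

\section{Introduction}

An MCMC algorithm estimates $\pi(f)$, where $\pi$ is a distribution on $E\subseteq\R^N$ and $f:E\to\R^d$, by averaging $f$ along a Markov chain $X$ with stationary distribution $\pi$. Standard errors and stopping rules for this average are justified by Brownian approximations \cite{GW,VFJ}. One constructs $X$ together with a standard Brownian motion $W$ so that
\[
\Delta_T=\sum_{t=1}^Tf(X_t)-T\pi(f)-\Sigma_f^{1/2}W_T,
\qquad
\Sigma_f=\lim_{T\to\infty}\frac1T\Cov\Big(\sum_{t=1}^Tf(X_t)\Big),
\]
is small. In high-dimensional problems, the dependence of the error on $N$ and $d$ matters as much as its dependence on $T$.

For i.i.d.\ vectors with $p>2$ moments and fixed $d$, the optimal rate is $o(T^{1/p})$ \cite{KMT,Ein}. Optimal scalar rates under dependence were obtained in \cite{BLW,MR,CDM}, and slower multivariate rates for MCMC in \cite{BV}. The work closest to ours is that of Pengel, Yang and Zhou \cite[Theorems 3.1 and 3.2]{PYZ}, whose bounds are explicit in $d$ and in the drift and minorisation constants. Their rates involve an exponent $p_0$ determined by the moments and the drift, and they do not go below $T^{1/4}$ under a multi-step minorisation.

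There has been recent progress in two directions. In fixed dimension, Li and Wu \cite{LW} reached the rate $o(T^{1/p})$ for vector-valued functions of i.i.d.\ innovations and carried it through random time changes. Their constants depend on $d$ in an unspecified way. In growing dimension, the sequential bounds of \cite{MS} lose a power of $T$, whereas Fang, Su, Wang and Wang \cite{FSWW} lose only a logarithm for i.i.d.\ vectors with four moments. For uniformly ergodic chains, \cite{ZX} gives dimension-dependent Wasserstein bounds at a single time.

This paper strengthens the theorems of \cite{PYZ} in three ways. Firstly, we find the exact worst-case order of the error, non-asymptotically and with no condition on $\Sigma_f$. It is governed by an exponent $s>p_0$ that does not depend on the number of steps in the minorisation. Secondly, when $\Sigma_f$ is bounded below, as assumed in \cite{PYZ}, the leading term depends on $d$ only through the size of $|f|$. Table \ref{tab} compares the rates.

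\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{|l|c|c|}
\hline
& \textbf{one-step minorisation} & \textbf{multi-step minorisation}\\ \hline
\cite{PYZ}, in probability & $d\,T^{1/p_0}$ & $d\,T^{1/4+1/(4(p_0-1))}$\\ \hline
\cite{PYZ}, almost surely & $d^{25/4}T^{1/p_0}$ & $d^{25/4}T^{1/4+1/(4(p_0-1))}$\\ \hline
Theorem \ref{main}, any $\Sigma_f$ & \multicolumn{2}{c|}{$d^{1-1/s}\,T^{1/s}$}\\ \hline
Theorem \ref{nondeg}, $\Sigma_f\succeq\sigma_0I$ & \multicolumn{2}{c|}{$\sqrt d\,T^{1/s}+d\,(T/d)^\theta$}\\ \hline
\end{tabular}
\caption{Approximation error when the coordinate moments and the drift and minorisation constants are fixed. Logarithms, factors $d^\varepsilon$ and condition numbers are omitted from the first two rows only. The last two rows bound $\max_{t\le T}|\Delta_t|$ in $L^s$. Here $\theta=1-s/4$ if $s<4$, and $\theta>0$ is arbitrarily small otherwise.}
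\label{tab}
\end{table}

Thirdly, our coupling is \emph{stationary}, meaning that $(X_t,W_t-W_{t-1})_{t\ge1}$ is a stationary sequence. The error accumulated over a window is therefore controlled by the length of that window, wherever it lies in the run. The strong approximations cited above measure the error from the origin. We know of no earlier stationary coupling with these rates.

The proof replaces the regeneration cycles by Brownian motion one at a time, in path space. Several ingredients are borrowed. Step-by-step replacement in a transport metric, and the lattice argument for lower bounds, appear in Zhai \cite{Zhai}. Transport along a linear interpolation of densities is used as in Peyre \cite{Peyre}. Hermite expansion of the velocity field follows Bonis \cite{Bonis}, and Bessel's inequality is used to avoid dimension factors as in \cite{FSWW}. Dyadic decompositions go back to \cite{KMT}. The new step is to choose the velocity as a sum of localised dyadic paths lying in the future of the cycle. This avoids the usual random time change and absorbs the dependence between neighbouring cycles.

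Section \ref{s2} states the conditions on the chain, Section \ref{s3} the main results, and Section \ref{s4} their consequences for output analysis. All proofs are in Section \ref{s5}.

\medskip\noindent\textbf{Notation:} We write $|\cdot|$ for Euclidean and Frobenius norms and $|\cdot|_*$ for the spectral norm. The $L^p$ norm is $\|\cdot\|_p$, taken under $\pi$ for functions on $E$. We put $\bar f=f-\pi(f)$ and $\log^*x=1\vee\log x$. Constants $K$ may change from line to line. They depend only on the exponents named in the relevant statement, and never on $N$, $d$ or $T$.

\section{Preliminaries on MCMC}\label{s2}

Let $P$ be a Markov kernel on a Borel set $E\subseteq\R^N$ with stationary distribution $\pi$. Throughout, the following two conditions hold for some integer $m\ge1$ and some Borel set $C$.

\begin{minorisation}
There are $\alpha\in(0,1]$ and a probability measure $\nu$ with $\nu(C)=1$ such that $P^m(x,\cdot)\ge\alpha\nu$ for all $x\in C$.
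\end{minorisation}

\begin{drift}
There are $V:E\to[1,\infty)$, $\eta\in(0,1]$, $c\in(0,1)$ and $b\in(0,\infty)$ such that $\upsilon=\sup_CV<\infty$ and
\[
P^mV\le V-cV^\eta+b\1_C .
\]
\end{drift}

The drift is geometric if $\eta=1$ and polynomial if $\eta<1$. With the usual normalisation $V\ge1$, this covers the four cases treated in \cite{PYZ}. The constants of the two conditions, and hence the dimension $N$, enter our bounds through the time scale
\begin{equation}\label{tau}
\tau=\begin{cases}
m\,\big\lceil\alpha^{-1}c^{-1/\eta}(\upsilon+b)^{(1-\eta)/\eta}\big\rceil,&\eta<1,\\[2pt]
m\,\big\lceil(\alpha c)^{-1}\log\big(e(\upsilon+b)/c\big)\big\rceil,&\eta=1.
\end{cases}
\end{equation}

\section{Stationary Gaussian approximation for MCMC samplers}\label{s3}

\begin{assumption}\label{mom}
We have $\|f\|_p<\infty$ for some $p\in(2,\infty]$ with $\eta(1-1/p)>1/2$. If $\eta<1$, define $s>2$ by
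\[
\frac1s=1-\eta\Big(1-\frac1p\Big).
\]
If $\eta=1$, take $p<\infty$ and let $s$ be any number in $(2,p)$.
\end{assumption}

The rate is described by the function
\[
\Psi(x)=x^{1/s}\quad\text{if }\eta<1,
\qquad
\Psi(x)=x^{1/p}(\log^*x)^{1-1/p}\quad\text{if }\eta=1 .
\]

\begin{theorem}\label{main}
Under Assumption \ref{mom}, the limit $\Sigma_f$ exists, and there is a stationary coupling of the stationary chain $X$ with a standard Brownian motion $W$ such that, for every $T\ge\tau$ and every matrix $A$ with $d$ columns,
\begin{equation}\label{b1}
\Big\|\max_{t\le T}|A\Delta_t|\Big\|_s\le K\,\|A\bar f\|_p\;\tau\sqrt d\;\Psi\Big(\frac T{\tau d}\Big).
\end{equation}
Here $K$ depends only on $p$, $\eta$ and $s$. Moreover, $|\Delta_T|=o(T^{1/s})$ almost surely.
\end{theorem}

The coupling depends on neither $T$ nor $A$. By stationarity, \eqref{b1} also holds for $\Delta_{u+t}-\Delta_u$, for every $u\ge0$. If the coordinates of $f$ have bounded $p$th moments and $A=I$, the right-hand side is at most of order $\tau d\,\Psi(T/(\tau d))$. The next theorem improves on this for well-conditioned problems.

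\begin{theorem}\label{nondeg}
Suppose in addition that $\Sigma_f$ is invertible, and put $d_*=\tau\|\Sigma_f^{-1/2}\bar f\|_p^2$. Let $\theta\in(0,1/s]$ satisfy $\theta\ge1-s/4$. The coupling in Theorem \ref{main} can be chosen so that, for all $T\ge\tau$ and all $A$, also
\begin{equation}\label{b2}
\Big\|\max_{t\le T}|A\Delta_t|\Big\|_s\le K\,\|A\bar f\|_p\;\tau\bigg[\Big(\frac T\tau\Big)^{1/s}+\sqrt{d_*}\Big(\frac T{\tau d_*}\Big)^{\theta}\bigg].
\end{equation}
The constants in \eqref{b1} and \eqref{b2} then depend on $\theta$ as well.
\end{theorem}

If $\Sigma_f\succeq\sigma_0I$ and $\max_i\|\bar f_i\|_p\le1$, then $d_*\le\tau d/\sigma_0$. This gives the last row of Table \ref{tab}.

For the lower bounds, call $(P,f)$ an \emph{$m$-step example} if $E$ is finite, $\pi(f)=0$, $\max_i\|f_i\|_p\le3$, and the conditions of Section \ref{s2} hold with $\alpha=c=1/2$, $b=2$ and $\upsilon=1$. In that case $m\le\tau\le Km$.

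\begin{theorem}\label{lower}
Let $p,\eta,s$ be as in Assumption \ref{mom} and let $\varepsilon>0$. There is $K=K(p,\eta,\varepsilon)$ such that the following hold for all $m,d\ge1$.
\begin{enumerate}
\item For each $T\ge Kmd$ there is an $m$-step example for which every coupling, stationary or not, satisfies
\[
\P\Big(|\Delta_T|\ge K^{-1}md\,\Psi\big(T/(md)\big)\Big)\ge3/4 .
\]
\item If $\eta<1$, then for each $T\ge Kd$ there is a one-step example with $I\preceq\Sigma_f\preceq2I$ for which every coupling satisfies
\[
\|\Delta_T\|_s\ge K^{-1}\Big[\sqrt d\,T^{1/s}+d\,(T/d)^{(1-s/4-\varepsilon)_+}\Big].
\]
\end{enumerate}
\end{theorem}

\begin{remark}
For $A=I$ and $T\ge Kmd$, the bound \eqref{b1} is thus sharp jointly in $T$, $d$ and $m$, including the logarithm under geometric drift. Under polynomial drift, the first term of \eqref{b2} is sharp in $T$ and $d$, and the second is sharp up to an arbitrarily small power of $T/d$. We do not claim that \eqref{tau} is optimal in each drift constant separately. Nor do we obtain logarithmic rates for bounded $f$, as \cite{MR} does when $d=1$.
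\end{remark}

\begin{remark}
In \cite{PYZ} the available moment is written $p=p'+\varepsilon$. With $q_0=\eta/(1-\eta)$, their exponent under polynomial drift is $p_0=p'q_0/(p+q_0)$, or $p_0=p'$ when $q_0>pp'/\varepsilon$. In both cases
\[
p_0<\frac{pq_0}{p+q_0}<\frac{p(q_0+1)}{p+q_0}=s .
\]
Under exponential moments $p_0<q_0$, while $s$ can be taken arbitrarily close to $q_0+1$. Under geometric drift $p_0=p'$, and we may take $s\in(p',p)$. For a fixed chain, the last assertion of Theorem \ref{main} therefore implies the rates of \cite{PYZ} with any positive prefactor. That fixed-dimension assertion is close to what the methods of \cite{LW} provide. Our contribution lies in the bounds \eqref{b1} and \eqref{b2}, their optimality, and stationarity.
\end{remark}

\begin{remark}
For i.i.d.\ sampling and $p<\infty$, the proof applies with cycles of length one and gives \eqref{b2} with $\tau=1$ and $s=p$. For isotropic vectors with bounded fourth coordinate moments, the error is $\sqrt d\,T^{1/4}+d(T/d)^\theta$. In this case the bound of \cite[Theorem 2.3]{FSWW} is at least of order $d^{3/4}T^{1/4}\log T$. Their bound can be the smaller one when the spectrum of the covariance matrix decays quickly.
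\end{remark}

\section{Consequences for High-dimensional Output Analysis}\label{s4}

\subsection{Simulation time}
Suppose that $\tau$ and $\max_i\|f_i\|_p$ stay bounded as $d\to\infty$. By Theorem \ref{main}, $\max_{t\le T}|\Delta_t|=o(\sqrt T)$ in $L^s$ once $T\gg d^{(2s-2)/(s-2)}$. If $\Sigma_f\succeq\sigma_0I$, Theorem \ref{nondeg} lowers this requirement to
\[
T\gg d^{s/(s-2)}\quad\text{if }s<4,\qquad T\ge d^{2+\varepsilon}\quad\text{if }s\ge4 .
\]
Under polynomial drift, Theorem \ref{lower} shows that the exponents $(2s-2)/(s-2)$, $s/(s-2)$ and $2$ cannot be reduced. The corresponding exponents in \cite{PYZ}, which concern the time $T$ alone, are $2p_0/(p_0-2)$ for $m=1$ and $4(p_0-1)/(p_0-2)$ for $m>1$.

\subsection{Batch means}
Split a stationary run of length $T=k\ell$ into $k$ batches of length $\ell$. Let $\hat\Sigma$ be $\ell$ times the sample covariance matrix of the $k$ batch means.

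\begin{corollary}\label{bm}
Under the conditions of Theorem \ref{nondeg}, for $\ell\ge\tau$ and $k>d$,
\[
\E\Big|\big(\Sigma_f^{-1/2}\hat\Sigma\,\Sigma_f^{-1/2}\big)^{1/2}-I\Big|_*
\le K\bigg[\sqrt{\frac dk}+d_*^{1/2}\Big(\frac\tau\ell\Big)^{1/2-1/s}+d_*^{1-\theta}\Big(\frac\tau\ell\Big)^{1/2-\theta}\bigg].
\]
\end{corollary}

The almost sure result \cite[Theorem 4.1]{PYZ} needs $\sqrt\ell$ to dominate the approximation error of the whole run. With a stationary coupling each batch carries only its own error, so the batch size required for convergence in mean does not depend on $T$.

\section{Proofs of Main Results}\label{s5}

\subsection{Preliminary results on drift and regeneration}

We use Nummelin's splitting \cite{Num}, with a pause after each regeneration. Start from $X_0\sim\nu$, put $R_0=0$, and generate the chain in blocks of $m$ steps. Given $R_k$, toss a coin with success probability $\alpha/2$ for each block that starts at a time $\ge R_k+\tau$ and at a point $x\in C$. Draw the end point of such a block from $\nu$ on success, and from $(P^m(x,\cdot)-\alpha\nu/2)/(1-\alpha/2)$ on failure. Then draw its interior from the conditional law given both end points. All other blocks are drawn directly from $P$. Let $R_{k+1}$ be the end of the first successful block, and put $\rho_k=R_{k+1}-R_k\ge\tau$. The resulting process is a Markov chain with kernel $P$.

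Let $\F_k$ be the history up to time $R_k$. Let $\G_k$ be the history up to time $R_k-m$ together with the successful coin, and let $\G_0$ be trivial. Then $\G_k\subseteq\F_k\subseteq\G_{k+1}$, and $R_k$ is $\G_k$-measurable. A \emph{cycle variable} $\psi_k$ is a fixed function of $(\rho_k,X_{R_k},\dots,X_{R_{k+1}})$. It is $\F_{k+1}$-measurable and independent of $\G_k$, and its law does not depend on $k$. We drop the index when only this law matters.

\begin{lemma}\label{regen}
Let $r=1/(1-\eta)$ if $\eta<1$, and let $r\ge1$ be arbitrary if $\eta=1$. Define $s_r$ by $1/s_r=1/p+(1-1/p)/r$. With $K$ depending only on $\eta$,
\[
\|\rho\|_r\le Kr\tau,\qquad
\Big\|\sum_{t<R_1}|A\bar f(X_t)|\Big\|_{s_r}\le Kr^{1-1/p}\,\tau\,\|A\bar f\|_p .
\]
Moreover, $\E\sum_{t<R_1}\bar f(X_t)=0$, and $\nu P^t\to\pi$ in total variation.
\end{lemma}

\begin{proof}
Put $n_0=\tau/m$, $\bar b=\upsilon+b$ and $\sigma=\inf\{j\ge0:X_{jm}\in C\}$. If $\eta=1$, then $e^{cj}V(X_{jm})$ is a supermartingale up to time $\sigma$. If $\eta<1$, the same is true of $(V(X_{jm})^{1/r}+cj/r)^r$, as in \cite{DFMS}. Indeed, this expression is concave and increasing in $V$, and $(v-cv^\eta)^{1/r}\le v^{1/r}-c/r$. Hence, respectively,
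\[
\E_xe^{c\sigma}\le V(x),\qquad \E_x(c\sigma/r)^r\le V(x).
\]
Write
\[
\rho/m=n_0+\sum_{i\ge0}(\sigma_i+1)\1\{\text{the first $i$ tosses fail}\}.
\]
Here $\sigma_0$ is the number of blocks needed to reach $C$ after the pause, and $\sigma_i$ is the number needed after the $i$th failed block. After a failed block the conditional mean of $V$ is at most $2\bar b$. After the pause its mean is at most $\bar bn_0$, and at most $\bar b/c$ if $\eta=1$.

If $\eta<1$, then \eqref{tau} gives $\|\sigma_0\|_r\le(r/c)(\bar bn_0)^{1/r}\le rn_0$. The terms with $i\ge1$ have total $L^r$ norm at most
\[
\big(1+(r/c)(2\bar b)^{1/r}\big)\sum_{i\ge1}(1-\alpha/2)^{i/r}\le K\bar b^{1-\eta}/(\alpha c)\le Kn_0 .
\]
If $\eta=1$, each $e^{c(\sigma_i+1)}$ has conditional mean at most $(e\bar b/c)^2$. By Jensen's inequality, $e^{(\sigma_i+1)/(8n_0)}$ has conditional mean at most $e^{\alpha/4}$. Therefore
\[
\E e^{\rho/(8\tau)}\le e^{1/8}\sum_{i\ge0}\frac\alpha2\Big(1-\frac\alpha2\Big)^ie^{(i+1)\alpha/4}\le4 .
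\]
This proves the bound on $\rho$ in both cases.

The $m$-skeleton regenerates from every starting point, and it is aperiodic because $\nu(C)=1$. So $\pi$ is its only invariant probability, and $\nu P^t\to\pi$ by \cite[Theorem 13.3.3]{MT}. Since $X_0$ and $X_{R_1}$ both have law $\nu$, the measure $\E\sum_{jm<R_1}\delta_{X_{jm}}$ is $P^m$-invariant, and hence a multiple of $\pi$. It follows that $\E\sum_{t<R_1}\delta_{X_t}=(\E\rho)\pi$, which gives the zero mean. Finally,
\[
\sum_{t<R_1}|A\bar f(X_t)|\le\rho^{1-1/p}\Big(\sum_{t<R_1}|A\bar f(X_t)|^p\Big)^{1/p}.
\]
By H\"older's inequality, the $L^{s_r}$ norm of this is at most $\|\rho\|_r^{1-1/p}(\E\rho)^{1/p}\|A\bar f\|_p$. The case $p=\infty$ is read in the usual way.
\end{proof}

Note that $s=s_r$ for one of the values of $r$ allowed in the lemma. Put $S_t=\sum_{j<t}\bar f(X_j)$ and $g(x)=\E[S_{R_1}\mid X_0=x]$, so that $\nu(g)=0$. The cycle variables
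\[
\hat D_k=S_{R_{k+1}}-S_{R_k}-g(X_{R_k})+g(X_{R_{k+1}})
\]
satisfy $\E[\hat D_k\mid\F_k]=0$. Define $\Sigma=\E[\hat D\hat D^\top]/\E\rho$. We use $\Sigma$ in place of $\Sigma_f$ in the definition of $\Delta$, and identify the two matrices in Section \ref{s54}. The vectors $\hat D_k$ lie in the range $\mathcal V$ of $\Sigma$. Taking inverses on $\mathcal V$, put
\[
D_k=(\tau\Sigma)^{-1/2}\hat D_k,\qquad M=A(\tau\Sigma)^{1/2},\qquad\text{so that }MD_k=A\hat D_k .
\]

\emph{From now on, $R_k$, $\rho_k$ and the time variable of all paths are measured in units of $\tau$}, and so lie on the grid $\tau^{-1}\mathbb Z$. In these units
\[
\rho\ge1,\qquad\|\rho\|_2\le K,\qquad\E[DD^\top]=(\E\rho)I\ \text{ on }\mathcal V .
\]
Define the cycle variables
\begin{align*}
Y_k&=\sum_{R_k\le t<R_{k+1}}|A\bar f(X_t)|+|Ag(X_{R_k})|+|Ag(X_{R_{k+1}})|+|M|\sqrt{\rho_k},\\
\chi_k&=|D_k|^2+d\rho_k+\rho_k^2 .
\end{align*}
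We have $|M|\le\|A\hat D\|_2$. Also $\|\rho\|_{s_r}\le K(p,\eta)$, because $s_r\le r\wedge p$. Hence, whenever $s_r\ge2$,
\begin{equation}\label{Y}
\|Y\|_{s_r}\le K(p,\eta)\,r^{1-1/p}\tau\|A\bar f\|_p,\qquad \E\chi\le Kd .
\end{equation}

\subsection{Auxiliary results}

\begin{lemma}\label{ros}
Let $q'\ge2$, and let $\psi_k$ be finitely many random vectors with $\psi_k$ measurable with respect to $\G_{k+2}$. With $K$ depending only on $q'$,
\[
\Big\|\sum\psi_k\Big\|_{q'}\le K\bigg(\Big\|\sum|\E[\psi_k|\G_k]|\Big\|_{q'}+\Big\|\sum\E[|\psi_k|^2|\G_k]\Big\|_{q'/2}^{1/2}+\Big(\sum\E|\psi_k|^{q'}\Big)^{1/q'}\bigg).
\]
In particular, if $0\le\psi_k\le y$ and $\sum\E[\psi_k|\G_k]\le y$ for a constant $y$, then $\|\sum\psi_k\|_{q'}\le Ky$.
\end{lemma}

\begin{proof}
Apply the Burkholder--Rosenthal inequality in Hilbert space \cite[Theorem 4.1]{Pin} to $\psi_k-\E[\psi_k|\G_k]$, separately for even and odd $k$.
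\end{proof}

The next lemma requires no adaptedness.

\begin{lemma}\label{hold}
If $q\ge1$, $\kappa_k\ge0$ and $\E[|\gamma_k|^{2q}\mid\kappa_k]\le\kappa_k^{2q}$ for each $k$, then $\|\sum|\gamma_k|\|_q\le\|\sum\kappa_k\|_{2q}$.
\end{lemma}

\begin{proof}
Put $\kappa=\sum\kappa_k$ and omit the terms with $\kappa_k=0$. H\"older's inequality gives $(\sum|\gamma_k|)^{2q}\le\kappa^{2q-1}\sum|\gamma_k|^{2q}\kappa_k^{1-2q}$. By Cauchy--Schwarz, $\E(\sum|\gamma_k|)^q\le(\E\kappa^{2q-1}\,\E\kappa)^{1/2}\le\|\kappa\|_{2q}^q$.
\end{proof}

\begin{lemma}[special case of {\cite[Proposition 8.1.8]{AGS}}]\label{flow}
Let $\mu_0,\mu_1$ be smooth positive probability densities on a Euclidean space. Suppose that $\mu_1-\mu_0=\dv F$ for a smooth integrable vector field $F$, and put $\mu_\sigma=(1-\sigma)\mu_0+\sigma\mu_1$. If $y_0\sim\mu_0$, then the solution of $\dot y_\sigma=-F(y_\sigma)/\mu_\sigma(y_\sigma)$ exists on $[0,1]$ almost surely, and $y_\sigma\sim\mu_\sigma$.
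\end{lemma}

Finally, let $\varphi$ be the standard Gaussian density, extended analytically to complex arguments, and let $\mathrm{He}_j$ be the $j$th Hermite tensor. For a complex vector $h$ and a vector-valued symmetric $j$-tensor $\mathsf T$, with bilinear pairings,
\begin{equation}\label{herm}
\frac{\varphi(y-h)}{\varphi(y)}=\sum_{j\ge0}\frac{\langle h^{\otimes j},\mathrm{He}_j(y)\rangle}{j!},
\qquad
\|\langle\mathsf T,\mathrm{He}_j\rangle\|_{L^{2q}(\varphi)}\le(2q)^{j/2}\sqrt{j!}\;|\mathsf T| .
\end{equation}
The inequality is Gaussian hypercontractivity; see \cite[Lemma 3]{Bonis}.

\subsection{Preliminary results on Gaussian approximation}\label{s53}

Fix $q>2$. In this subsection $s>2$ is any exponent with $\|Y\|_s<\infty$, and constants depend only on $q$ and $\eta$. For $T\ge\tau$ put $L=T/\tau$. With $1/s+1/s'=1/2$, define
\[
\epsilon_a=\|Y\|_s\,\big\|(2^a\wedge\chi)^{1/2}\big\|_{s'},\qquad
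w_a=(L2^{-a})\wedge(L2^{-a})^{1/q},\qquad
\mathcal E=\sum_{a\ge0}w_a\epsilon_a ,
\]
and $\Phi(y)=y^2\wedge y^q$. By H\"older's inequality and $\chi\ge\rho\ge1$,
\begin{equation}\label{eps}
\E[Y^2(2^a\wedge\chi)]\le\epsilon_a^2,\qquad|M|\le\epsilon_a .
\end{equation}

\begin{proposition}\label{key}
There is a stationary coupling, not depending on $A$, $T$ or $s$, such that for all $x>0$
\begin{equation}\label{FN}
\P\Big(\max_{t\le T}|A\Delta_t|>x\Big)\le KL\,\E\Phi(Y/x)+K(\mathcal E/x)^q .
\end{equation}
Here $\Delta$ is indexed by the original time.
\end{proposition}

\subsubsection{Dyadic notation}

Fix a horizon $n=2^{\bar a}\ge2L$. Let $\HH$ be the Euclidean space of paths $y:[0,2n]\to\mathcal V$ that start at $0$ and are linear between grid points, with $|y|^2=\int|\dot y|^2$. Let $\HH_t$ consist of the paths that vanish up to time $t$. We write $W^t$ for a standard Gaussian vector of $\HH_t$, that is, an interpolated Brownian motion started at time $t$. When $t$ is random, this describes the law given the chain.

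An interval of level $a$ is a set $[j2^a,(j+1)2^a)$. For $t<n$ and $0\le a\le\bar a$, let $J_a(t)$ be the level-$a$ interval that follows the one containing $t$. Let $u_{t,a}$ be the ramp that equals $0$ before $J_a(t)$, equals $1$ after it, and is linear on it. Then $u_{t,a}v\in\HH_t$ and $|u_{t,a}v|=2^{-a/2}|v|$ for $v\in\mathcal V$. Put
\[
u_{t,\bar a+1}=0,\qquad\phi_{t,a}=u_{t,a}-u_{t,a+1}.
\]
The function $\phi_{t,a}$ depends on $t$ only through the level-$a$ interval $I\ni t$, and we also call it $\phi_I$. It is bounded by $1$, is $2^{-a}$-Lipschitz, and is supported within distance $3\cdot2^a$ to the right of $I$.

For a path $y$ and a window $[U,U+L]\subset[0,n)$, put $\osc y=\max_{t\le L}|y(U+t)-y(U)|$, the maximum being over grid points. For a fixed window, $q'\ge1$ and random vectors $x_I$,
\begin{equation}\label{ms}
\Big\|\osc\sum_{I\text{ of level }a}\phi_Ix_I\Big\|_{q'}\le K\big[(L2^{-a})\wedge(L2^{-a})^{1/q'}\big]\max_I\|x_I\|_{q'} .
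\end{equation}
Indeed, if $2^a\ge L$, a bounded number of Lipschitz terms contribute. If $2^a<L$, the oscillation is at most a constant times the maximum of $O(L2^{-a})$ of the $|x_I|$.

Unless the window is said to be fixed, $U$ is uniform on the grid points of $[0,n/2)$ and independent of everything else. Each grid step then lies in the window with probability at most $2L/n$. Hence, for a path on the grid,
\begin{equation}\label{mt}
\E_U[\text{variation of $y$ in the window}]\le(2L/n)\cdot(\text{total variation of }y).
\end{equation}

Let $\delta=\delta(q)\in(0,1/2)$ be a small constant, chosen in the proof of Lemma \ref{step}. For each $k$ with $R_k<n$ we define two levels:
\begin{itemize}
\item $\lambda_k$ is the least $a\le\bar a$ such that $R_k$ and $R_{k+1}$ lie in the same level-$a$ interval and $d\rho_k+\rho_k^2\le\delta^22^a$;
\item $\Lambda_k$ is the least $a\in[\lambda_k,\bar a]$ such that $|D_k|^2\le\delta^22^a$.
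\end{itemize}
Either level is $\bar a+1$ if no such $a$ exists. Note that $\lambda_k$ is $\G_{k+1}$-measurable. For a cycle variable $\psi\ge0$ and a level-$a$ interval $I\subseteq[0,n)$,
\begin{equation}\label{count}
\sum_{k:R_k\in I}\E\big[\psi_k\1\{\Lambda_k>a\}\mid\G_k\big]\le K\,\E[\psi\,(2^a\wedge\chi)] .
\end{equation}
To see this, recall that cycle $k$ is independent of $\G_k$ and that the $R_k$ are $1$-separated. So it suffices to count, for one realisation of the cycle, the starting times that give $\Lambda>a$. There are at most $2^a$ of them. If $\chi\le\delta^22^a$, they all lie within $\rho$ of the right end of $I$, and there are at most $\rho+1\le\chi$.

\subsubsection{Replacing one cycle}

We spread each martingale difference over a later dyadic interval. Put
\[
h_k=D_ku_{R_k,\Lambda_k}-\E[D_ku_{R_k,\Lambda_k}\mid\F_k],\qquad Q_k=\sum_{j<k,\ R_j<n}h_j .
\]
Let $Z$ be a standard Gaussian vector of $\mathcal V$, independent of the chain. Given the chain, let $\widetilde W^k$ be the centred Gaussian vector of $\HH_{R_k}$ whose covariance is the identity minus the covariance of $\sqrt{\rho_k}\,Zu_{R_k,\lambda_k}$. It is non-degenerate by the definition of $\lambda_k$.

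\begin{lemma}\label{step}
On $\{R_k<n\}$ there is a $\G_k$-measurable map $y\mapsto y+\sum_a\phi_{R_k,a}\gamma_{k,a}(y)$, not depending on $A$, that sends the law of $Q_{k+1}+\widetilde W^k$ given $\G_k$ to the law of $Q_k+W^{R_k}$ given $\G_k$. Under the former law, $\E[|M\gamma_{k,a}|^{2q}\mid\G_k]\le\kappa_{k,a}^{2q}$, where the $\kappa_{k,a}$ are $\G_k$-measurable and
\[
\Big\|\sum_{k:R_k\in I}\kappa_{k,a}\Big\|_{2q}\le K\epsilon_a\qquad\text{for every level-$a$ interval }I\subseteq[0,n).
\]
\end{lemma}

\begin{proof}
In Steps 1--4, expectations and norms refer to a regular conditional law given $\G_k$. We write $u_a,\phi_a$ for $u_{R_k,a},\phi_{R_k,a}$, and we may assume $M\ne0$.

\emph{Step 1: the two densities.} Put $G=\sqrt{\rho_k}Z$ and
\begin{align*}
\Xi_a&=D_k\1\{\Lambda_k\le a\}-\E[D_k\1\{\Lambda_k\le a\}|\F_k]+\mathrm iG\1\{\lambda_k\le a\},\\
\Xi_a'&=D_{k-1}\1\{\Lambda_{k-1}\le a\}-\E[D_{k-1}\1\{\Lambda_{k-1}\le a\}|\G_k].
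\end{align*}
Variables with index $-1$ are zero. The vector $\Xi_a'$ vanishes outside the $\G_k$-measurable event $\{\lambda_{k-1}\le a\}$, and on this event $\phi_{R_{k-1},a}=\phi_a$. Hence
\[
h:=\sum_a\phi_a\Xi_a=h_k+\mathrm iGu_{\lambda_k},\qquad
h':=\sum_a\phi_a\Xi_a'=Q_k-\E[Q_k|\G_k].
\]
Translate both laws by $-\E[Q_k|\G_k]$. They then live on $\HH_{R_k}$, with densities
\[
\mu_0(y)=\E\varphi(y-h'-h),\qquad\mu_1(y)=\E\varphi(y-h').
\]
The first formula follows by taking Fourier transforms: averaging over an imaginary Gaussian shift subtracts its covariance.

For $x\in[0,1]$ put $h_{a,x}=x\phi_a\Xi_a+\sum_{j>a}\phi_j\Xi_j$, and define $h'_{a,x}$ in the same way. The path $h_{a,x}$ is a convex combination of $h_{a,1}$ and $h_{a+1,1}$, where $h_{\bar a+1,1}=0$ and
\[
h_{a,1}=D_ku_{a\vee\Lambda_k}-\E[D_ku_{a\vee\Lambda_k}|\F_k]+\mathrm iGu_{a\vee\lambda_k}.
\]
A similar formula holds for $h'_{a,1}$. Let $\omega_k=(1\wedge2^{-a}\chi_k)^{1/2}$ and $\zeta=4+|Z|/\sqrt d+|MZ|/|M|$. For a cycle variable $\psi$ write
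\[
\psi^\sharp=\psi_k+\E[\psi_k|\F_k]+\psi_{k-1}+\E[\psi_{k-1}|\G_k].
\]
The definitions of the levels give
\begin{equation}\label{size}
|h_{a,x}|+|h'_{a,x}|\le\zeta\,(\delta\wedge\omega^\sharp),\qquad
|M\Xi_a|+|M\Xi_a'|\le\zeta\,\big(2^{a/2}|M|\wedge Y^\sharp\big).
\end{equation}
The variable $\zeta$ is independent of the chain, and $\|\zeta\|_j\le K_0\sqrt j$ for $j\ge1$, with an absolute constant $K_0$.

\emph{Step 2: the flow.} Since $\partial_x\varphi(y-h_{a,x})=-\dv_y\big(\phi_a\Xi_a\,\varphi(y-h_{a,x})\big)$, telescoping over the levels gives $\mu_1-\mu_0=\dv(\varphi\sum_a\phi_av_a)$, where
\[
\varphi(y)v_a(y)=\int_0^1\E\Big[(\Xi_a+\Xi_a')\,\varphi(y-h'_{a,x}-h_{a,x})-\Xi_a'\,\varphi(y-h'_{a,x})\Big]dx .
\]
The field $v_a$ is real, by the symmetry $Z\mapsto-Z$. The real parts of the shifts are bounded, and their imaginary parts have norm at most $\delta|Z|/\sqrt d$. So $\mu_0$, $\mu_1$ and $\varphi v_a$ are smooth and integrable.

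Lemma \ref{flow} now provides the map, with $\gamma_{k,a}=-\int_0^1(\varphi v_a/\mu_\sigma)(y_\sigma)\,d\sigma$. It is jointly measurable, as the flow of a locally Lipschitz field that depends measurably on the conditioning. Because $\E h'=0$ and $|h'|\le2\delta$, Jensen's inequality gives $\mu_\sigma\ge\sigma\mu_1\ge\sigma e^{-2\delta^2}\varphi$. Therefore
\begin{equation}\label{cost}
\|M\gamma_{k,a}\|_{2q}\le\int_0^1\Big(\int|Mv_a|^{2q}\Big(\frac\varphi{\mu_\sigma}\Big)^{2q-1}\varphi\Big)^{1/(2q)}d\sigma\le K\|Mv_a\|_{L^{2q}(\varphi)} .
\end{equation}
By \eqref{herm}, the last norm is at most $\sup_x\sum_{j\ge0}(2q)^{j/2}|\mathsf T_j|/\sqrt{j!}$, where
\[
\mathsf T_j=\E\Big[M(\Xi_a+\Xi_a')\otimes\big((h'_{a,x}+h_{a,x})^{\otimes j}-(h'_{a,x})^{\otimes j}\big)\Big].
\]
Here we used that $\E[\Xi_a|\F_k]=0$ and that $h'_{a,x}$ is $\F_k$-measurable. For small $\delta$, termwise integration is justified by \eqref{size}. Clearly $\mathsf T_0=0$.

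\emph{Step 3: the terms $j\ge2$.} We use Bessel's inequality in the following form. If $\|\langle e,\xi\rangle\|_2\le\beta|e|$ for all vectors $e$, then
\begin{equation}\label{bes}
|\E[\xi\otimes\xi']|\le\beta\|\xi'\|_2\qquad\text{for every random tensor }\xi'.
\end{equation}
This follows by applying Cauchy--Schwarz to each coordinate of $\xi'$. Both $D_k$ and $G$ have covariance $(\E\rho)I$. So the hypothesis holds for each $\Xi_j$ with $\beta=K$, and, on summing over $j\ge a$, for $h_{a,x}$ with $\beta=K2^{-a/2}$.

After symmetrisation, the difference of powers in $\mathsf T_j$ is the product of $h_{a,x}$ and a tensor of norm at most $j(|h_{a,x}|+|h'_{a,x}|)^{j-1}$. By \eqref{bes} and \eqref{size},
\[
|\mathsf T_j|\le Kj\,\delta^{j-2}\big(K_0\sqrt{2j}\big)^j\,\kappa''_{k,a},
\qquad
\kappa''_{k,a}:=|M|\wedge2^{-a/2}\,\E\big[(Y^\sharp\omega^\sharp)^2\mid\G_k\big]^{1/2}.
\]
Choose $\delta$ so that $2K_0\delta\sqrt{eq}\le1/2$. Since $j^j\le e^jj!$, the terms $j\ge2$ contribute at most $K\kappa''_{k,a}$ to \eqref{cost}.

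\emph{Step 4: the term $j=1$.} As $\E[h_{a,x}|\F_k]=0$, we have $\mathsf T_1=\E[M\Xi_a\otimes h_{a,x}]$. For $j\ge a$, the identity $\E[D_kD_k^\top]=(\E\rho)I$ gives
\[
\E[\Xi_a\Xi_j^\top]=\E[\rho_k\1\{\lambda_k>a\}]\,I-\E[\1\{\Lambda_k>j\}D_kD_k^\top]-\E[\1\{\Lambda_k>a\}D_k(\operatorname{Re}\Xi_j)^\top].
\]
Multiply by $M$. Apply Cauchy--Schwarz to the first term and \eqref{bes} to the other two. Summing over $j\ge a$ with the weights $|\phi_j|\le2^{1-j/2}$, we obtain
\[
|\mathsf T_1|\le K\kappa'_{k,a},\qquad\kappa'_{k,a}:=2^{-a/2}\,\E\big[Y_k^2\1\{\Lambda_k>a\}\mid\G_k\big]^{1/2}.
\]
We may thus take $\kappa_{k,a}=K(\kappa'_{k,a}+\kappa''_{k,a})$.

\emph{Step 5: summation.} The interval $I$ contains at most $2^a$ of the $R_k$. By Cauchy--Schwarz, \eqref{count} and \eqref{eps}, we have $\sum_{R_k\in I}\kappa'_{k,a}\le K\epsilon_a$ almost surely. Cycles $k$ and $k+1$ are both independent of $\G_k$, so the inequalities of Jensen and H\"older give
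\[
\E[\kappa''_{k+1,a}\mid\G_k]\le16\cdot2^{-a/2}\|Y\|_s\|\omega\|_{s'}=16\cdot2^{-a}\epsilon_a .
\]
Finally, $\sum_{R_k\in I}\kappa''_{k,a}\le|M|+\sum_{R_k\in I}\kappa''_{k+1,a}$, and each term is at most $|M|\le\epsilon_a$. The last assertion of Lemma \ref{ros} completes the proof.
\end{proof}

\subsubsection{The cost of spreading}

Let $(B_k)$ be independent standard Brownian motions in $\mathcal V$, independent of the chain. In the next lemma a cycle variable may also depend on $B_k$. For this lemma only, $\F_k$ and $\G_k$ are enlarged by $(B_j)_{j<k}$. Lemma \ref{ros} and \eqref{count} remain valid.

\begin{lemma}\label{spread}
Let $\xi_k$ be a vector-valued cycle variable, and let $l$ be either of the sequences $\lambda$ and $\Lambda$. Put $\psi_k=\1_{[R_k,\infty)}-u_{R_k,l_k}$ and
\[
\Gamma^{\xi,l}=\sum_{k:R_k<n}\big(\xi_k\psi_k-\E[\xi_k\psi_k|\F_k]\big),\qquad\sigma_a^2=\E[|\xi|^2(2^a\wedge\chi)].
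\]
Then $\P(\osc\Gamma^{\xi,l}>x)\le KL\,\E\Phi(|\xi|/x)+K\big(x^{-1}\sum_aw_a\sigma_a\big)^q$ for all $x>0$.
\end{lemma}

\begin{proof}
The path $\Gamma^{\xi,l}$ is linear in $\xi$. It has at most $n$ terms, and each $\psi_k$ has total variation at most $2$. By \eqref{mt}, the part coming from $\xi\1\{|\xi|>x\}$ has expected oscillation at most $8L\,\E[|\xi|\1\{|\xi|>x\}]$. By Markov's inequality, it remains to prove for a fixed window that
\begin{equation}\label{Lq}
\|\osc\Gamma^{\xi,l}\|_q\le KL^{1/q}\|\xi\|_q+K\sum_aw_a\sigma_a ,
\end{equation}
and to apply this to $\xi\1\{|\xi|\le x\}$.

Normalise so that $\|\xi\|_q=1$, and let $a_0=\lceil\log_2L\rceil$. Let $j_k$ be the least $j\ge0$ with $|\xi_k|\le2^{j/q}$, capped at $a_0$. Put $q_a=2q$ for $a<a_0$ and $q_a=q$ for $a\ge a_0$. Split
\[
\psi_k=\big(\1_{[R_k,\infty)}-u_{R_k,j_k\wedge l_k}\big)+\sum_a\phi_{R_k,a}\1\{j_k\le a<l_k\}.
\]

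The first function takes values in $[0,1]$ and is supported in $[R_k,R_k+2^{j_k+1}]$. Its contribution to the oscillation is therefore at most $K\sum_{a\le a_0}\max_IN_I$. Here $I$ runs over $O(L2^{-a})$ intervals of level $a$, and
\[
N_I=\sum_{k:R_k\in I}\big(|\xi_k|\1\{j_k=a\}+\E[|\xi_k|\1\{j_k=a\}|\F_k]\big).
\]
On $\{j_k=a\}$ we have $|\xi_k|>2^{(a-1)/q}$ if $a\ge1$, and $|\xi_k|\le2^{a/q}$ if $a<a_0$. Hence $2^a\E[|\xi_k|^{q'}\1\{j_k=a\}]\le K2^{aq'/q}$ for $1\le q'\le q_a$. Lemma \ref{ros} gives $\|N_I\|_{q_a}\le K2^{a/q}$. So this contribution has $L^q$ norm at most
\[
K\sum_{a\le a_0}(L2^{-a})^{1/(2q)}\,2^{a/q}\le KL^{1/q}.
\]

The remaining functions contribute $\sum_I\phi_Ie_I$, where for $I$ of level $a$
\[
e_I=\sum_{k:R_k\in I}\big(\xi_k\1\{j_k\le a<l_k\}-\E[\xi_k\1\{j_k\le a<l_k\}|\F_k]\big).
\]
We have $2^a\E[|\xi_k|^{q_a}\1\{j_k\le a\}]\le2^{aq_a/q}$. Lemma \ref{ros} and \eqref{count} therefore give $\|e_I\|_{q_a}\le K(\sigma_a+2^{a/q})$. Applying \eqref{ms} with $q'=q_a$ and summing over $a$ proves \eqref{Lq}.
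\end{proof}

\subsubsection{Proof of Proposition \ref{key}}

\begin{proof}
\emph{Step 1: construction on a finite horizon.} Let $k^*\le n$ be the first index with $R_{k^*}\ge n$, and put $t_k=R_{k\wedge k^*}$. On extensions of the probability space of the chain, we construct paths $H_n,H_{n-1},\dots,H_0$ such that
\begin{equation}\label{hyb}
\text{given $\G_k$, the path $H_k$ has the same law as }Q_k+W^{t_k}.
\end{equation}
Begin with $H_n=Q_n+W^{t_n}$, which equals $Q_n$ on $[0,n]$. Suppose that $H_{k+1}$ has been constructed. On $\{R_k\ge n\}$ put $H_k=H_{k+1}$.

On $\{R_k<n\}$, the transfer theorem \cite[Theorem 6.10]{Kal} lets us write $H_{k+1}=\hat Q+\hat W$, where $(\hat Q,\hat W)$ has the same law as $(Q_{k+1},W^{R_{k+1}})$ given $\G_{k+1}$. Draw $B_k$ independently of everything constructed so far.

If $\lambda_k\le\bar a$, the interval $J=J_{\lambda_k}(R_k)$ lies after $R_{k+1}$ and has length $|J|>\rho_k$. Let $\hat W(J)$ be the increment of $\hat W$ over $J$, and put
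\[
z_k=\frac{\rho_k}{|J|}\big(\hat W(J)-B_k(|J|)\big).
\]
If $\lambda_k=\bar a+1$, put $z_k=0$. In both cases let $\hat B(t)=B_k(t)+tz_k/\rho_k$, and define on the grid
\[
H_k'(t)=H_{k+1}(t)+\hat B\big((t-R_k)_+\wedge\rho_k\big)-\hat B(\rho_k)\,u_{R_k,\lambda_k}(t).
\]

We claim that, given $\G_{k+1}$, the path $H_k'$ has the law of $Q_{k+1}+\widetilde W^k$. This is clear if $\lambda_k=\bar a+1$. Otherwise $\hat B$ is a Brownian motion on $[0,|J|]$ with end point $\hat W(J)$, independent of $\hat Q$ and of $\hat W^\perp=\hat W-\hat W(J)u_{R_k,\lambda_k}$. Thus
\[
H_k'=\hat Q+\hat W^\perp+\big(\hat B(|J|)-\hat B(\rho_k)\big)u_{R_k,\lambda_k}+\hat B\big((\cdot-R_k)_+\wedge\rho_k\big).
\]
The four terms are conditionally independent, and the last three add up to a copy of $\widetilde W^k$. This proves the claim.

The same equality of laws then holds given $\G_k$. Let $H_k$ be the image of $H_k'$ under the map of Lemma \ref{step}, so that \eqref{hyb} holds. In the end, $H_0$ is a standard Brownian motion on the grid, and the $B_k$ are independent of each other and of the chain.

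\emph{Step 2: decomposition of the error.} Let $\tilde u_k$ be the ramp from $0$ to $1$ over $[R_k,R_{k+1}]$, and put
\begin{align*}
F_k(t)&=A\big(S_t-S_{R_{k+1}}-g(X_{R_{k+1}})\big)\1\{R_k\le t<R_{k+1}\},\\
F_k'(t)&=M\big(B_k(t-R_k)-B_k(\rho_k)\big)\1\{R_k\le t<R_{k+1}\}.
\end{align*}
Telescoping gives $AS_t=Ag(X_0)+\sum_kF_k(t)+\sum_{R_k\le t}MD_k$. Adding up the increments $H_k-H_{k+1}$, we find on $[0,n)$ that
\begin{equation}\label{dec}
\begin{split}
AS-MH_0=Ag(X_0)&+\Gamma^{MD,\Lambda}-\Gamma^{MB(\rho),\lambda}+\sum_kF_k-\sum_kF_k'\\
&-\sum_{k,a}\phi_{R_k,a}M\gamma_{k,a}-\sum_k(\tilde u_k-u_{R_k,\lambda_k})Mz_k .
\end{split}
\end{equation}
All sums are over $R_k<n$. The centring terms in $\Gamma^{MB(\rho),\lambda}$ vanish by symmetry. We show that the oscillation of each term obeys the tail bound \eqref{FN}.

\emph{The terms $\Gamma$.} These are covered by Lemma \ref{spread} and \eqref{eps}. For the second one, integrate over $B_k$ first and use $\Phi(yz)\le(1+z^q)\Phi(y)$.

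\emph{The terms $F_k$.} Their supports are disjoint, so $\osc\sum F_k\le2\max_k\osc F_k$. The total variation of $F_k$ is at most $2Y_k$. By \eqref{mt} and a union bound,
\[
\P\big(\max_k\osc F_k>x\big)\le\frac{4L}x\,\E[Y\1\{2Y>x\}]\le KL\,\E\Phi(Y/x).
\]

\emph{The terms $F_k'$.} Given the chain, $F_k'$ is $M$ times a Brownian motion run with the clock $(R_{k+1}-t)\1\{R_k\le t<R_{k+1}\}$. Let $\vartheta_k\le2\rho_k$ be the variation of this clock in the window. Given the chain and $U$, the probability that $\osc F_k'>x$ is at most
\[
K\big(1\wedge(|M|\sqrt{\vartheta_k}/x)^q\big)\le K\,\frac{\vartheta_k}{\rho_k}\,\Phi(Y_k/x),
\]
since $\Phi(y)/y^2$ is non-decreasing. By \eqref{mt}, $\E_U\vartheta_k\le4L\rho_k/n$. A union bound concludes as before.

\emph{The terms $\gamma_{k,a}$.} Lemmas \ref{step} and \ref{hold} give $\|\sum_{R_k\in I}M\gamma_{k,a}\|_q\le K\epsilon_a$ for $I$ of level $a$. By \eqref{ms}, the oscillation has $L^q$ norm at most $K\mathcal E$.

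\emph{The terms $z_k$.} Given $\G_{k+1}$, the vector $Mz_k$ is centred Gaussian, with $L^{2q}$ norm at most
\[
\kappa_k=K|M|\rho_k2^{-\lambda_k/2}\1\{\lambda_k\le\bar a\}\le K|M| .
\]
Write $\tilde u_k-u_{R_k,\lambda_k}=(\tilde u_k-u_{R_k,0})+\sum_{a<\lambda_k}\phi_{R_k,a}$. The first function is bounded by $1$ and supported in the $\G_{k+1}$-measurable interval $[R_k,R_{k+1}+1]$. At most three of these intervals overlap, and $O(L)$ of them meet the window. Their contribution therefore has $L^q$ norm at most $K|M|L^{1/q}\le Kw_0\epsilon_0$. For the other functions, \eqref{count} gives, for $I$ of level $a$,
\[
\sum_{k:R_k\in I}\E[\kappa_k\1\{\lambda_k>a\}|\G_k]\le K|M|2^{-a/2}\,\E[\rho(2^a\wedge\chi)]\le K|M|\,\|\rho\|_2\big\|(2^a\wedge\chi)^{1/2}\big\|_2\le K\epsilon_a .
\]
By Lemmas \ref{ros} and \ref{hold}, $\|\sum_{R_k\in I}Mz_k\1\{\lambda_k>a\}\|_q\le K\epsilon_a$. Then \eqref{ms} again gives $K\mathcal E$.

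Hence $\P(\osc(AS-MH_0)>x)$ is bounded by the right-hand side of \eqref{FN}, uniformly in $n\ge2L$.

\emph{Step 3: stationarity.} Return to the original time, and put $W_t=\sqrt\tau H_0(t/\tau)$. Continue $W$ beyond $2n\tau$ with independent increments, and add an independent Brownian motion in $\mathcal V^\perp$. With $u=\tau U$, let $\mathbb Q_n$ be the law of
\[
\big(X_{u+t-1},\ f(X_{u+t-1}),\ W_{u+t}-W_{u+t-1}\big)_{t\ge1}.
\]
By Lemma \ref{regen}, the law of the first two components converges in total variation to that of the stationary chain and its image under $f$. The third component is i.i.d.\ standard Gaussian for every $n$. So $(\mathbb Q_n)$ is tight, and any subsequential weak limit has these two marginals.

The law $\mathbb Q_n$ differs from its shift by at most $2/(n\tau)$ in total variation, so the limit is stationary. It does not depend on $A$, $T$, $s$ or $x$. The event in \eqref{FN} is open as a set of values of the last two components. The bound therefore passes to the limit by the portmanteau theorem. Independent Brownian bridges define $W$ between integer times.
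\end{proof}

\subsection{Proofs of Section \ref{s3}}\label{s54}

\subsubsection{Proof of Theorems \ref{main} and \ref{nondeg}}

\begin{proof}
Apply Proposition \ref{key} with $q=2s$ if $\eta<1$, and with $q=2p$ if $\eta=1$. For Theorem \ref{nondeg}, increase $q$ if necessary so that $q\ge2/\theta$. Integrating \eqref{FN} against $sx^{s-1}dx$ over $x>\mathcal E$ gives
\begin{equation}\label{int}
\Big\|\max_{t\le T}|A\Delta_t|\Big\|_s\le K\big(L^{1/s}\|Y\|_s+\mathcal E\big).
\end{equation}
For $1/q<\theta\le1/s$ we have $(2^a\wedge\chi)^{1/2}\le2^{a\theta}\chi^{1/2-\theta}$ and $\sum_aw_a2^{a\theta}\le KL^\theta$. Thus
\begin{equation}\label{E}
\mathcal E\le K\,\|Y\|_s\;\|\chi\|_{s'(1/2-\theta)}^{1/2-\theta}\;L^\theta .
\end{equation}

First take $\theta=1/s$, so that $s'(1/2-\theta)=1$. Let $r$ satisfy $s_r=s$. By \eqref{Y},
\begin{equation}\label{r}
\Big\|\max_{t\le T}|A\Delta_t|\Big\|_{s_r}\le Kr^{1-1/p}\,\|A\bar f\|_p\,\tau\sqrt d\,(L/d)^{1/s_r}.
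\end{equation}
For $\eta<1$ this is \eqref{b1}. For $\eta=1$, call this value $r_0$. The same coupling satisfies \eqref{r} for every $r\ge r_0$ with one constant $K$, because $s_r\in[s,p)$ and $q\ge2p$. Choose $r=r_0\vee\log(L/d)$. Then $(L/d)^{1/s_r}\le e(L/d)^{1/p}$, and \eqref{b1} follows.

In particular $\|\Delta_T\|_2=o(\sqrt T)$. Hence $T^{-1}\Cov(\sum_{t\le T}f(X_t))\to\Sigma$, that is, $\Sigma_f$ exists and equals $\Sigma$.

Next, $\theta\ge1-s/4$ is equivalent to $s'(1/2-\theta)\le s/2$. Applying \eqref{Y} with $A=(\tau\Sigma)^{-1/2}$ shows that $\|D\|_s$, and hence $\|\chi\|_{s/2}$, is finite. If $\Sigma$ is invertible, it gives $d\le\|D\|_s^2\le Kd_*$, and so $\|\chi\|_{s/2}\le Kd_*$. Now \eqref{b2} follows from \eqref{int}, \eqref{E} and \eqref{Y}.

For the almost sure statement, choose $\theta\in(1/q,1/s)$ with $\theta\ge1-s/4$. This is possible because $1-s/4<1/s$. By \eqref{E}, $\mathcal E=O(L^\theta)$. Apply \eqref{FN} with $A=I$, $L=2^i$ and $x=\varepsilon2^{i/s}$. The bounds are summable in $i$, since $\theta<1/s$ and
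\[
\sum_i2^i\,\E\Phi\big(2^{-i/s}Y/\varepsilon\big)\le K\,\E(Y/\varepsilon)^s<\infty .
\]
The Borel--Cantelli lemma completes the proof.
\end{proof}

\subsubsection{Proof of Theorem \ref{lower}}

\begin{proof}
\emph{The chain.} Let $v_j\in\R^d$, $1\le j\le d$, have entries $\cos(2\pi ij/d)+\sin(2\pi ij/d)$, $1\le i\le d$. These vectors are orthogonal, have norm $\sqrt d$, and have entries bounded by $\sqrt2$. We call $z^{(j)}=\langle z,v_j\rangle/d$ the coordinates of $z$, so that $|z|^2=d\sum_j(z^{(j)})^2$.

Let $x$ be large and put $\beta=1/(mx)$. Let $\bar V(t)=(2+t)^{1/(1-\eta)}$ if $\eta<1$, and $\bar V(t)=2^{2+t}$ if $\eta=1$. Let $\ell$ be the largest integer with $\bar V(\ell)\le x$. The states are $0$ and the pairs $(v,i)$ with $v\in\{\pm v_1,\dots,\pm v_d\}$ and $1\le i\le\ell m$. The chain stays at $0$ with probability $1-\beta$, and otherwise jumps to $(v,\ell m)$ with $v$ uniform. It then counts down to $(v,1)$ and returns to $0$.

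Take $C=\{0\}$, $\nu=\delta_0$, $V(0)=1$ and $V(v,i)=\bar V(i/m)\ge4$. The minorisation holds because $P^m(0,\{0\})\ge1-1/x$. At $0$ and at the states with $i\le m$ we have $P^mV\le1+m\beta x=2$. For $i>m$ we have $P^mV=\bar V(i/m-1)\le V-V^\eta/2$. So the drift condition holds with the stated constants.

Put $f(0)=0$ and $f(v,i)=hv$, where $h=\lfloor(x/\ell)^{1/p}\rfloor$. Since $\pi(E\setminus\{0\})\le\ell/x$, we have $\|f_i\|_p\le\sqrt2$. A complete excursion adds $yv$ to the partial sum, where $y=h\ell m\asymp m\Psi(x)$. By regeneration at $0$,
\[
\Sigma_f=\frac{\beta y^2}{1+\ell/x}\,I .
\]

\emph{A lattice bound.} A normal variable with variance at least $1/4$ has density at most $2$ modulo $1$. It therefore lies within $1/64$ of $\mathbb Z$ with probability at most $1/16$. Consider a Gaussian vector whose coordinates have variance at least $y_0^2/4$. By Markov's inequality, with probability at least $7/8$, half or more of its coordinates are at distance at least $y_0/64$ from $y_0\mathbb Z$. The vector is then at distance at least $y_0d/100$ from every point with coordinates in $y_0\mathbb Z$.

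\emph{Part 1.} Take $x=T/(md)$. The coordinates of $\Sigma_f^{1/2}W_T$ have variance $y^2/(1+\ell/x)\ge y^2/4$. Those of $\sum_{t\le T}f(X_t)$ lie in $y\mathbb Z$ when $X_1=X_T=0$, an event of probability at least $1-2\ell/x\ge7/8$. Hence $\P(|\Delta_T|\ge yd/100)\ge3/4$.

\emph{Part 2.} Take $m=1$, $\varepsilon'=(\varepsilon/s)\wedge(1/4)$ and $x=(T/d)^{s(1/2+\varepsilon')}$. Then $y\asymp(T/d)^{1/2+\varepsilon'}$ and $y\le x^{1/s}$. Adjoin to the chain an independent i.i.d.\ sequence, uniform on $\{\pm v_j\}$, and add it to $f$. This is again a one-step example, and $I\preceq\Sigma_f\preceq2I$. The partial sums have integer coordinates, so the lattice bound with $y_0=1$ gives $\|\Delta_T\|_s\ge d/K$.

Put $\varpi=\beta T/d$, which is a negative power of $T/d$. Fix $j$ and count the complete excursions in $[1,T]$ with direction $\pm v_j$. As $\ell\le T/2$, this number has mean at least $\varpi/4$. Its second factorial moment is at most $\varpi^2$. So it is positive with probability at least $\varpi/4-\varpi^2/2\ge\varpi/8$.

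Reversing the sign of the first such excursion preserves the law of the chain and changes the $j$th coordinate of the sum by $2y$. This coordinate therefore has modulus at least $y$ with probability at least $\varpi/16$. The Gaussian coordinate has modulus above $y/2$ with probability at most $2\exp(-y^2d/(16T))$, which is at most $\varpi/32$ when $T/d$ is large. Thus $\P(|\Delta_T^{(j)}|\ge y/2)\ge\varpi/32$, and for $q'\ge2$
\[
\E|\Delta_T|^{q'}\ge d^{1+q'/2}(y/2)^{q'}\varpi/32 .
\]
For $q'=s$ this gives $\|\Delta_T\|_s\ge\sqrt d\,T^{1/s}/K$. For $q'=2$ it gives $\|\Delta_T\|_2\ge d(T/d)^{1-s/4-\varepsilon}/K$. The three lower bounds together prove the claim.
\end{proof}

\subsection{Proof of Corollary \ref{bm}}

\begin{proof}
Use the coupling of Theorem \ref{nondeg}. Let $\mathbf B$ be the $d\times k$ matrix whose columns are the batch sums of $(\ell\Sigma_f)^{-1/2}\bar f(X_t)$. Then $\mathbf B=\mathbf Z+\mathbf R$, where $\mathbf Z$ has i.i.d.\ standard Gaussian entries. By stationarity, each column of $\mathbf R$ has the law of $(\ell\Sigma_f)^{-1/2}\Delta_\ell$.

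Let $\Pi$ be the centring projection in $\R^k$. The eigenvalues of $(\Sigma_f^{-1/2}\hat\Sigma\Sigma_f^{-1/2})^{1/2}$ are the singular values of $\mathbf B\Pi/\sqrt{k-1}$. With probability at least $1-2e^{-t^2/2}$, all singular values of $\mathbf Z\Pi$ lie within $\sqrt d+t$ of $\sqrt{k-1}$ \cite[Theorem II.13]{DS}. Adding $\mathbf R\Pi$ moves each of them by at most $|\mathbf R|$. Finally, $\E|\mathbf R|^2=(k/\ell)\,\E|\Sigma_f^{-1/2}\Delta_\ell|^2$, which is bounded by \eqref{b2} with $A=\Sigma_f^{-1/2}$.
\end{proof}

\begin{thebibliography}{99}\small
\bibitem{AGS} L. Ambrosio, N. Gigli and G. Savar\'e. \emph{Gradient Flows in Metric Spaces and in the Space of Probability Measures}, 2nd ed. Birkh\"auser, 2008.
\bibitem{BV} A. Banerjee and D. Vats. Multivariate strong invariance principles in Markov chain Monte Carlo. arXiv:2211.06855.
\bibitem{BLW} I. Berkes, W. Liu and W. B. Wu. Koml\'os--Major--Tusn\'ady approximation under dependence. \emph{Ann. Probab.} 42, 2014.
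\bibitem{Bonis} T. Bonis. Stein's method for normal approximation in Wasserstein distances with application to the multivariate central limit theorem. \emph{Probab. Theory Related Fields} 178, 2020.
\bibitem{CDM} C. Cuny, J. Dedecker and F. Merlev\`ede. On the Koml\'os, Major and Tusn\'ady strong approximation for some classes of random iterates. \emph{Stochastic Process. Appl.} 128, 2018.
\bibitem{DS} K. R. Davidson and S. J. Szarek. Local operator theory, random matrices and Banach spaces. In \emph{Handbook of the Geometry of Banach Spaces}, vol.~I. North-Holland, 2001.
\bibitem{DFMS} R. Douc, G. Fort, E. Moulines and P. Soulier. Practical drift conditions for subgeometric rates of convergence. \emph{Ann. Appl. Probab.} 14, 2004.
\bibitem{Ein} U. Einmahl. Extensions of results of Koml\'os, Major, and Tusn\'ady to the multivariate case. \emph{J. Multivariate Anal.} 28, 1989.
\bibitem{FSWW} X. Fang, Z.-Y. Su, J. Wang and X. Wang. Sharp fourth-moment Wasserstein CLT bounds. arXiv:2610.35354.
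\bibitem{GW} P. W. Glynn and W. Whitt. The asymptotic validity of sequential stopping rules for stochastic simulations. \emph{Ann. Appl. Probab.} 2, 1992.
\bibitem{Kal} O. Kallenberg. \emph{Foundations of Modern Probability}, 2nd ed. Springer, 2002.
\bibitem{KMT} J. Koml\'os, P. Major and G. Tusn\'ady. An approximation of partial sums of independent RV's, and the sample DF. I, II. \emph{Z. Wahrsch. Verw. Gebiete} 32, 1975, and 34, 1976.
\bibitem{LW} X. Li and W. B. Wu. Sharp dependence conditions for Koml\'os--Major--Tusn\'ady approximation of stationary processes. arXiv:2612.25775.
\bibitem{MR} F. Merlev\`ede and E. Rio. Strong approximation for additive functionals of geometrically ergodic Markov chains. \emph{Electron. J. Probab.} 20, 2015.
\bibitem{MT} S. Meyn and R. L. Tweedie. \emph{Markov Chains and Stochastic Stability}, 2nd ed. Cambridge University Press, 2009.
\bibitem{MS} F. Mies and A. Steland. Sequential Gaussian approximation for nonstationary time series in high dimensions. \emph{Bernoulli} 29, 2023.
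\bibitem{Num} E. Nummelin. A splitting technique for Harris recurrent Markov chains. \emph{Z. Wahrsch. Verw. Gebiete} 43, 1978.
\bibitem{PYZ} A. Pengel, J. Yang and Z. Zhou. Gaussian approximation and output analysis for high-dimensional MCMC. arXiv:2407.05492.
\bibitem{Peyre} R. Peyre. Comparison between $W_2$ distance and $\dot H^{-1}$ norm, and localization of Wasserstein distance. \emph{ESAIM Control Optim. Calc. Var.} 24, 2018.
\bibitem{Pin} I. Pinelis. Optimum bounds for the distributions of martingales in Banach spaces. \emph{Ann. Probab.} 22, 1994.
\bibitem{VFJ} D. Vats, J. M. Flegal and G. L. Jones. Multivariate output analysis for Markov chain Monte Carlo. \emph{Biometrika} 106, 2019.
\bibitem{Zhai} A. Zhai. A high-dimensional CLT in $\mathcal W_2$ distance with near optimal convergence rate. \emph{Probab. Theory Related Fields} 170, 2018.
\bibitem{ZX} Y. Zhang and Q. Xie. Gaussian approximation in Wasserstein-$p$: Markovian martingale differences and stochastic approximation. arXiv:2609.09480.
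\end{thebibliography}

\end{document}
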